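\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\MMSE}{\mathrm{MMSE}_\gamma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

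\title{An elementary proof of the optimal scaling laws\\ for hierarchical multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bayes-optimal scaling laws and weak-recovery thresholds for hierarchical multi-index models, due to Defilippis, Krzakala, Loureiro and Maillard. The original argument rests on the replica-symmetric formula for generalized linear models and on the exact asymptotics of spiked random matrices. We use neither. The lower bounds follow from a second moment and a mutual-information inequality. For the upper bound we first locate a subspace, and then identify each feature inside it from fresh samples, so that the gaps between features never enter the rate. We also show that the printed statement fails for duplicated features and for some discontinuous links. We exclude these cases only from the inequalities that they can violate.
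\end{abstract}

\section{Introduction}

Hierarchical multi-index models explain power-law learning curves by a simple mechanism. The target is a sum of features of decreasing strength, and each increase in the sample size uncovers a few more of them. Making this precise amounts to one question: \emph{how well can a single feature be estimated, when many others of almost the same strength are present?}

\citet{DKLM} answered it for $n=\alpha d$ Gaussian samples in dimension $d\to\infty$. A feature of weight $a_k$ is invisible until $\alpha$ is of order $a_k^{-2}$, and its error then decays as $1/(\alpha a_k^2)$. Summing over $k$ gives their main result (Theorem 3.2, ``Optimal scaling laws''). Although it is a statement up to constants, its proof goes through two deep exact results. The lower bound expands the replica-symmetric formula of \citet{Barbier} at small signal-to-noise ratio. The upper bound expands the equations of \citet{Kovacevic} for the outliers of a random matrix and their eigenvectors.

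This paper proves the theorem directly, from the textbook facts listed in Appendix~\ref{app:facts}. Our \textbf{main contributions} are:
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item[(i)] \textbf{Lower bounds without the replica formula.} We study the overlap between a feature and a posterior sample. A truncated second moment shows that it vanishes when $\alpha a_k^2$ is small. Bounding one mutual information from both sides gives the floor $1/(\alpha a_k^2)$.

\item[(ii)] \textbf{An upper bound without spectral asymptotics.} A crude operator-norm bound already gives a subspace of fixed dimension within squared distance $O(1/(\alpha a_k^2))$ of feature $k$. It does not resolve individual eigenvectors, whose eigenvalues are too close. But inside the subspace only finitely many numbers remain unknown, and fresh samples determine them with vanishing error. The gaps thus affect only a term that disappears as $d\to\infty$.

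\item[(iii)] \textbf{The range of validity.} Our bounds hold for every feature and for arbitrary weights. Two counterexamples show that the printed theorem needs two provisos. The upper bound requires that no feature be an exact copy of another. The lower bound $m/\alpha$ at large sample size, where $m$ is the number of features, requires some regularity of the links. Both provisos hold, for instance, for any common link $g$ with $\E g'(z)^2<\infty$.
\end{itemize}

\paragraph{Further related works ---}
Power-law targets of this type were studied for SGD by \citet{RenNichani}, and the rates were predicted for quadratic networks by \citet{Defilippis25}. The single-index threshold at small signal-to-noise ratio is also derived in \citet{NSE}, again from the replica-symmetric formula. For a related compositional model, \citet{Wortsman} observe that the shrinking gaps make the bound of \citet{DavisKahan} too weak, and overcome this by a resolvent expansion. We are not aware of an earlier proof of the theorem that avoids exact asymptotics.

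Several ingredients are borrowed. The oracle reduction and the spectral matrix are those of \citet{DKLM}. The second moment method for weak recovery in single-index models is due to \citet{MM}. We combine it with the Hermite expansion of the likelihood ratio \citep{Damian} and with a truncation, as is usual in planted problems \citep{Banks}. Our mutual-information argument is of a classical type \citep{HausslerOpper,XuRaginsky}. Finding the subspace before the directions is a familiar strategy \citep{RenLee}. Estimating quadratic forms of matrix powers by multiplying independent estimates is an idea we take from \citet{KongValiant}. To break ties we use whitening, as in \citet{Anandkumar}, and Gaussian reweighting, as in \citet{Yuan}. What we add is the use of these tools to remove the gaps from the rate, and a short one-sample estimate (Lemma~\ref{lem:one}) that handles unbounded links.

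\section{Setting}

The model is that of \citet{DKLM}, rescaled so that the directions have unit norm. Their $\boldsymbol w_k^\star/\sqrt d$, $a_k^\star$ and $m_\star$ are our $u_k$, $a_k$ and $m$. The letter $z$ denotes a standard Gaussian variable.

\begin{definition}[Hierarchical multi-index model]\label{def:model}
Let $U=(u_1,\dots,u_m)$ be a uniformly random orthonormal frame in $\R^d$. Let $a_1>\dots>a_m>0$ satisfy $\sum_k a_k^2=1$, and let $\Delta>0$. Given $U$, the dataset $\cD$ consists of $n$ independent copies of $(x,y)$, where
\[
y=f_U(x)+\sqrt\Delta\,\xi,\qquad f_U(x)=\sum_{k=1}^m a_k\,g_k(\ip{u_k}{x}),
\]
and $x\sim\cN(0,I_d)$, $\xi\sim\cN(0,1)$ are independent. The model is \emph{scale-free} with exponent $\gamma>0$ if $a_k^2\asymp k^{-2\gamma}/\sum_{h\le m}h^{-2\gamma}$. All limits are taken as $d\to\infty$ with $n/d\to\alpha$, and with $m$, the weights and the links fixed.
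\end{definition}

\begin{assumption}\label{ass}
Every $g_k$ is even. For constants $b,B,D>0$ that do not depend on $k$ or $m$,
\[
|g_k(t)|\le B(1+|t|^b),\qquad |\E[g_k(z)(z^2-1)]|\ge D .
\]
\end{assumption}
The remaining inequalities in Assumption 2.3 of \citet{DKLM} follow from these two.

\begin{definition}[Optimal MSE and critical thresholds]
Let $S_k=\E[u_ku_k^\top\mid\cD]$, and set
\[
\mmse_k=\E\|S_k-u_ku_k^\top\|_\F^2,\qquad \MMSE=\sum_{k=1}^m a_k^2\,\mmse_k .
\]
The Bayes estimator $\hat u_k$ is a leading unit eigenvector of $S_k$. Its critical threshold is
\[
\alpha_k^{\rm Bayes}=\inf\{\alpha>0:\ \liminf_d\E|\ip{\hat u_k}{u_k}|>0\}.
\]
\end{definition}
A posterior sample has the same threshold (Appendix~\ref{app:sum}). We do not assume that the errors converge. In our statements, upper bounds refer to $\limsup_d$ and lower bounds to $\liminf_d$.

The two provisos involve the following notions. Let $h_j$ be the orthonormal Hermite polynomials, and write $\hat g_j=\E[g(z)h_j(z)]$.

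\begin{definition}[Duplicates and regularity]
Feature $k$ is \emph{duplicated} if $a_kg_k-a_hg_h$ is almost everywhere constant for some $h\ne k$. We set $J_k=\sum_j j\,\hat g_{k,j}^2\in(0,\infty]$. This equals $\E g_k'(z)^2$ when $g_k$ is weakly differentiable.
\end{definition}

\section{Main results}

We first state the scaling laws, then the bounds on a single feature that imply them, and finally the counterexamples.

\subsection{Bayes-optimal rates}

\begin{theorem}[Optimal scaling laws]\label{thm:main}
Consider a scale-free model with $\gamma\neq1/2$ under Assumption~\ref{ass}. Then, uniformly in $k$ and $m$,
\[
\alpha_k^{\rm Bayes}=\Theta\big(k^{2\gamma}m^{(1-2\gamma)_+}\big).
\]
If no feature is duplicated and the $J_k$ are bounded by a constant, then, uniformly in $m$ and $\alpha\ge1$,
\begin{equation}\label{eq:rates}
\MMSE=\Theta\begin{cases}
\alpha^{-1+1/(2\gamma)}, & \gamma>1/2,\ \alpha\le m^{2\gamma},\\
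m/\alpha, & \gamma>1/2,\ \alpha\ge m^{2\gamma},\\
1, & \gamma<1/2,\ \alpha\le m,\\
m/\alpha, & \gamma<1/2,\ \alpha\ge m.
\end{cases}
\end{equation}
The absence of duplicates is used only for the upper bounds in lines 1, 2 and 4. The bound on $J_k$ is used only for the lower bounds, and is not needed when $\alpha\le c\,m^{\max(1,2\gamma)}$ for a small constant $c>0$.
\end{theorem}

\begin{remark}
This is Theorem 3.2 of \citet{DKLM}, with the crossover regions included. That theorem is printed without the two provisos, and Proposition~\ref{prop:counter} shows that neither can be deleted. The bound on $J_k$ is assumed in their Theorem 3.9. It is also implicit in their Corollary D.4, which needs $\sum_j\hat g_j^2\rho^j$ to have a finite derivative at $\rho=1$.
\end{remark}

\subsection{Recovery of a single feature}

\begin{theorem}\label{thm:single}
Under Assumption~\ref{ass} there are $c_0,C_0>0$, depending only on $b,B,D,\Delta$, such that the following holds for all $m$, all weights, all $k\le m$ and all $\alpha>0$.
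\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\alpha a_k^2\le c_0$, then $\mmse_k\to1$.
\item $\mmse_k\ge e^{-1}\min\{1,\ \Delta/(J_k\alpha a_k^2)\}$.
\item If $\alpha a_k^2\ge C_0$, then $\mmse_k\le1-1/(4m)$.
\item If feature $k$ is not duplicated, then $\mmse_k\le C_0/(\alpha a_k^2)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\begin{remark}
For arbitrary weights we obtain $\alpha_k^{\rm Bayes}\asymp a_k^{-2}$ and, under the two provisos,
\begin{equation}\label{eq:sum}
\MMSE\asymp\sum_{k=1}^m\min\{a_k^2,1/\alpha\}.
\end{equation}
This includes $\gamma=1/2$, where the normalization of the weights contributes a logarithm and $\alpha_k^{\rm Bayes}\asymp k\log(2m)$.
\end{remark}

\subsection{Effects of duplicated features and discontinuous links}

\begin{proposition}\label{prop:counter}
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If feature $k$ is duplicated, then $\mmse_k\ge1/2$ for all $n$ and $d$.
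\item Let $g_k(t)=\mathbf 1\{|t|>1\}$ for all $k$. Then $\MMSE\le C(\log\alpha/\alpha)^2$ for $\alpha\ge2$, where $C$ depends on $m$, the weights and $\Delta$, but not on $\alpha$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}, and is not needed for the theorems. Both situations are allowed by Assumption~\ref{ass}. For (i), take $g_k(t)=t^2-1$ for $k\ne2$ and $g_2=(a_1/a_2)g_1$. Then $\MMSE\ge a_2^2$ however large $\alpha$ is. In (ii), $\MMSE=o(m/\alpha)$ if $\alpha$ grows fast enough with $m$.

\section{Conclusion and limitations}

The Bayes-optimal scaling laws do not depend on the exact solvability of the model. They follow from elementary bounds, once finding a subspace is separated from labelling the directions inside it.

Our method does not give sharp constants. The labelling step uses the links and the weights, as the Bayes estimator does, and it uses the order of limits of \citet{DKLM}, in which $d\to\infty$ first. The further theorems of that paper, on individual spectral eigenvectors, trained networks and message passing, are separate statements that we do not reprove.

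\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:single}}\label{app:main}

Subtracting a known constant from the labels, we may assume $\E g_k(z)=0$ for all $k$. In Appendices~\ref{app:lower} and~\ref{app:upper}, the constants $C$ depend only on $b,B,D,\Delta$. In particular $\E y^2\le C$. The facts (F1)--(F4) are stated in Appendix~\ref{app:facts}.

\subsection{Lower bound}\label{app:lower}

Reveal the directions $u_h$, $h\ne k$, which can only decrease $\mmse_k$. Subtract their contributions from the labels and divide by $\sqrt\Delta$. The coordinates of the $x_i$ along the revealed directions are now independent of everything else, and we discard them. What remains is the model
\[
y=\sqrt\lambda\,g(\ip ux)+\xi,\qquad g=g_k,\qquad \lambda=a_k^2/\Delta\le1/\Delta,
\]
in dimension $p=d-m+1$, where $u$ has the uniform law $\pi$ on the sphere. In this subsection $\cD$ denotes its $n$ samples. Let $u'$ be a posterior sample, so that $u$ and $u'$ are i.i.d. given $\cD$, and let $\rho=\ip u{u'}$. Then
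\begin{equation}\label{eq:overlap}
\mmse_k\ge1-\E\big\|\E[uu^\top\mid\cD]\big\|_\F^2=1-\E\rho^2 .
\end{equation}

Let $\sP(y|z)$ be the density of $\cN(\sqrt\lambda g(z),1)$, and $\sP(y)=\E_z\sP(y|z)$. Let $\QQ$ be the law of a dataset whose labels are drawn from $\sP(y)$ independently of the inputs. With respect to $\QQ$, the law of $\cD$ given $u=v$ and the unconditional law of $\cD$ have densities
\[
L_v=\prod_{i=1}^n\frac{\sP(y_i|\ip v{x_i})}{\sP(y_i)},\qquad Z=\int L_v\,\pi(dv).
\]

\begin{lemma}[One sample]\label{lem:one}
Let $y\sim\sP(\cdot|z)$ and $\beta_j=\E\big[\E[h_j(z)\mid y]^2\big]$. Then $\E\log\frac{\sP(y|z)}{\sP(y)}\le C\lambda$, and $\beta_j\le C3^j\lambda$ for $j\ge1$.
\end{lemma}

\begin{proof}
Let $z'$ be a standard Gaussian independent of $(z,y)$, and put $\eta=\sqrt\lambda(g(z)-g(z'))$. Then
\[
\ell:=\log\frac{\sP(y|z)}{\sP(y|z')}=\eta\xi+\frac{\eta^2}2
\qquad\text{satisfies}\qquad \E\ell\le C\lambda,\quad\|\ell\|_4\le C\sqrt\lambda .
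\]
The first claim follows from Jensen's inequality, $\log\sP(y)\ge\E_{z'}\log\sP(y|z')$. For the second, fix $y$. Since $\E h_j(z)=0$,
\[
\sP(y)\,\E[h_j(z)\mid y]=\tfrac12\,\E_{z,z'}\big[(h_j(z)-h_j(z'))(\sP(y|z)-\sP(y|z'))\big].
\]
Apply $|s-t|\le\frac12(s+t)|\log(s/t)|$ to the last factor. By the symmetry between $z$ and $z'$,
\[
|\E[h_j(z)\mid y]|\le\tfrac12\,\E\big[\,|h_j(z)-h_j(z')|\,|\ell|\ \big|\ y\big].
\]
Hence $\beta_j\le\|h_j\|_4^2\|\ell\|_4^2\le C3^j\lambda$, by Jensen, Cauchy--Schwarz and (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
For a suitable $C$, the event $\cE=\{Z\ge1/n,\ L_{u'}\le e^{C\lambda n}\}$ has probability tending to one. Indeed, $\PP(Z<1/n)=\E_\QQ[Z\mathbf 1_{Z<1/n}]\le1/n$. Also, $L_{u'}$ has the law of $L_u$, which is controlled by Lemma~\ref{lem:one} and the law of large numbers.

The triple $(u,u',\cD)$ has density $L_uL_{u'}/Z$ with respect to $\pi\otimes\pi\otimes\QQ$. We claim that, for fixed $u,u'$ with overlap $\rho$,
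\begin{equation}\label{eq:second}
\E_\QQ[L_uL_{u'}\mathbf 1_\cE]\le e^{C_1\lambda n\rho^2},
\end{equation}
where $C_1$ depends only on $b,B,D,\Delta$. If $|\rho|>1/4$, this follows from the definition of $\cE$ and $\E_\QQ L_u=1$. Suppose $|\rho|\le1/4$. For each $y$, the bounded even function $z\mapsto\sP(y|z)/\sP(y)$ has Hermite coefficients $\E[h_j(z)\mid y]$. So $\beta_j=0$ for odd $j$, and (F1) and Lemma~\ref{lem:one} give
\[
\E_\QQ[L_uL_{u'}]=\Big(1+\sum_{j\ge2}\beta_j\rho^j\Big)^n\le(1+C\lambda\rho^2)^n .
\]
This proves \eqref{eq:second}. By (F2), for every $\varepsilon>0$,
\[
\PP(|\rho|>\varepsilon,\ \cE)\le n\,c_p\int_{\varepsilon<|r|\le1}\exp\Big(\Big(C_1\lambda n-\frac{p-3}2\Big)r^2\Big)\,dr .
\]
This tends to zero if $C_1\lambda\alpha<1/2$. Then $\E\rho^2\to0$, and we conclude by \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
Assume $J_k<\infty$. We bound the mutual information $I(u;\cD)=\E\log(L_u/Z)$ from both sides.

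Fix $\delta\in(0,1]$ and let $\mathcal B=\{v:\ip uv^2\ge1-\delta\}$. By (F2), $\pi(\mathcal B)=\delta^{p/2}e^{o(p)}$. For $v\in\mathcal B$ and even $j$ we have $1-\ip uv^j\le j\delta/2$. So, by (F1),
\[
\E\Big[\log\frac{L_u}{L_v}\ \Big|\ u\Big]=\frac{n\lambda}2\,\E_x\big(g(\ip ux)-g(\ip vx)\big)^2
=n\lambda\sum_j\hat g_j^2(1-\ip uv^j)\le\frac{n\lambda J_k\delta}2 .
\]
Restricting the integral $Z$ to $\mathcal B$ and applying Jensen's inequality, we get
\[
I(u;\cD)\le\frac p2\log\frac1\delta+\frac{n\lambda J_k\delta}2+o(p).
\]

In the other direction, let $\nu$ be the density in (F2). By data processing,
\[
I(u;\cD)\ge I(u;u')\ge\KL(\mathrm{law}(\rho)\,\|\,\nu)\ge-\E\log(2\nu(\rho))\ge\frac{p-3}2\log\frac1{1-\E\rho^2}-\log(2c_p).
\]
The third inequality holds because a density on $[-1,1]$ has entropy at most $\log2$, and the fourth is Jensen's. Comparing the two bounds gives $\liminf(1-\E\rho^2)\ge\delta e^{-\alpha\lambda J_k\delta}$. Take $\delta=\min\{1,1/(\alpha\lambda J_k)\}$ and use \eqref{eq:overlap}.
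\end{proof}

\subsection{Upper bound}\label{app:upper}

Since $\mmse_k\le1$, we may assume $\alpha a_k^2\ge C_0$ with $C_0$ large. It suffices to exhibit estimators of $u_ku_k^\top$, and we analyse them conditionally on $U$. Put $\mu_h=a_h\E[g_h(z)(z^2-1)]$, so that $|\mu_h|\ge Da_h$, and define
\[
M=\E[y(xx^\top-I)]=\sum_h\mu_hu_hu_h^\top,\qquad K=\{h:\mu_h=\mu_k\},\qquad \Pi=\sum_{h\in K}u_hu_h^\top .
\]
In the main case, which includes every model with a common link, $K=\{k\}$ and $\Pi=u_ku_k^\top$.

\paragraph{Locating a subspace.}
\begin{lemma}\label{lem:subspace}
From half of the samples one can compute an orthogonal projector $P$ of rank $m$ such that, with probability at least $1-2e^{-d}$,
\begin{equation}\label{eq:subspace}
\|(I-P)\Pi\|_\op^2\le\frac C{\alpha a_k^2}\le\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cT(t)=t/(1+|t|)$, and let $\omega>0$ be a small constant. Let $T$ be the average of $\cT(\omega y_i)(x_ix_i^\top-I)$ over these samples. Write $z_h=\ip{u_h}x$. As the links are even,
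\[
\E T=\sum_h\theta_hu_hu_h^\top,\qquad\theta_h=\E[\cT(\omega y)(z_h^2-1)].
\]
The function $R(t)=\cT(t)-t$ satisfies $|R'(t)|\le2|t|$, and $y'=y-a_hg_h(z_h)$ is independent of $z_h$. Therefore
\[
|\theta_h-\omega\mu_h|=\big|\E[(R(\omega y)-R(\omega y'))(z_h^2-1)]\big|
\le2\omega^2a_h\,\E\big[(|y|+|y'|)\,|g_h(z_h)(z_h^2-1)|\big]\le C\omega^2a_h .
\]
Fix $\omega$ with $C\omega\le D/2$. Then $|\theta_h|\ge\omega|\mu_h|/2\ge\omega Da_k/2$ for all $h\in K$.

Let $P$ project onto $m$ eigenvectors of $T$ with the largest absolute eigenvalues, and let $\varepsilon=\|T-\E T\|_\op$. As $\E T$ has rank at most $m$, Weyl's inequality for singular values gives $\|(I-P)T\|_\op\le\varepsilon$. Hence $\|(I-P)\E T\|_\op\le2\varepsilon$. Since $\Pi=(\E T)\sum_{h\in K}\theta_h^{-1}u_hu_h^\top$, we get $\|(I-P)\Pi\|_\op\le4\varepsilon/(\omega Da_k)$. Finally, $\varepsilon\le C/\sqrt\alpha$ with the stated probability, by (F3).
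\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(c)]
The estimator $P/(2m)$ has squared error $1+\frac1{4m}-\frac1m\|Pu_k\|^2$. This is bounded, and it is at most $1-\frac1{4m}$ under \eqref{eq:subspace}.
\end{proof}

\paragraph{Identifying the feature inside the subspace.}
By Lemma~\ref{lem:subspace},
\begin{equation}\label{eq:compress}
\E\|Pu_ku_k^\top P-u_ku_k^\top\|_\F^2=1-\E\|Pu_k\|^4\le2\,\E\|(I-P)u_k\|^2\le\frac C{\alpha a_k^2}+o(1).
\end{equation}
To prove (d), it is therefore enough to estimate $Pu_ku_k^\top P$ with vanishing mean-squared error from the remaining samples. From now on, $O(\cdot)$ may depend on $\alpha$, $m$, the weights and the links, but not on $d$, $U$ or the samples already used. Say that a random matrix $\hat A$ \emph{tracks} a matrix $A$ if
\[
\|A\|_\op=O(1)\qquad\text{and}\qquad\sup_{\|v\|=\|w\|=1}\E\ip v{(\hat A-A)w}^2=O(1/d).
\]

\begin{lemma}\label{lem:track}
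Let $\hat A$ track $A$. Then $\E\|P(\hat A-A)P\|_\F^2=O(1/d)$ for any fixed orthogonal projector $P$ of rank $m$. If $\hat A'$ tracks $A'$ and is independent of $\hat A$, then $\hat A\hat A'$ tracks $AA'$.
\end{lemma}

\begin{proof}
For the first claim, sum over $v,w$ in an orthonormal basis of the range of $P$. For the second, summing over $v$ in an orthonormal basis of $\R^d$ gives $\E\|\hat A'w\|^2=O(1)$. Now write
\[
\ip v{(\hat A\hat A'-AA')w}=\ip v{(\hat A-A)\hat A'w}+\ip{A^\top v}{(\hat A'-A')w},
\]
and condition on $\hat A'$ in the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(d)]
The average of $y_i(x_ix_i^\top-I)$ over any fixed fraction of the samples tracks $M$, because each of its bilinear forms is an average of $\Theta(d)$ i.i.d. terms of bounded variance. Multiplying such averages over disjoint batches and taking linear combinations, we can track any fixed polynomial in $M$. In particular we can track $\Pi$, using a polynomial that equals $1$ at $\mu_k$ and vanishes on $\{0,\mu_1,\dots,\mu_m\}\setminus\{\mu_k\}$. Call this estimator $\hat\Pi$. If $K=\{k\}$, then $P\hat\Pi P$ estimates $Pu_ku_k^\top P$ with mean-squared error $O(1/d)$, and \eqref{eq:compress} completes the proof.

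\emph{Breaking ties.} If $|K|>1$, we repeat this step at another input variance. For $s>0$ let
\[
\mu_h(s)=\frac{a_h}s\,\E[g_h(\sqrt s\,z)(z^2-1)]=2\frac{d}{ds}\E[a_hg_h(\sqrt s\,z)].
\]
These functions are real-analytic. If $\mu_h(\cdot)\equiv\mu_k(\cdot)$, then the centred even function $\phi=a_hg_h-a_kg_k$ has $\E\phi(\sqrt s\,z)=0$ for all $s$. This says that $r^{-1/2}\phi(\sqrt r)$ has zero Laplace transform, so $\phi=0$ almost everywhere. As $k$ is not duplicated, we can thus fix $s\in(3/4,1)$ and a polynomial $q$ with $q(\mu_h(s))=\mathbf 1\{h=k\}$ for all $h$.

Let $\Sigma$ be a known matrix with $I/2\preceq\Sigma\preceq I$ and $\mathrm{rank}(I-\Sigma)\le m$. The density $\varphi_\Sigma$ of $\cN(0,\Sigma)$ with respect to $\cN(0,I)$ is at most $2^{m/2}$. So, as above, an empirical average tracks
\[
M_\Sigma:=\E\big[y\,\varphi_\Sigma(x)\,(\Sigma^{-1}xx^\top\Sigma^{-1}-\Sigma^{-1})\big]=\sum_h\mu_h(s_h)\,u_hu_h^\top,\qquad s_h=u_h^\top\Sigma u_h .
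\]
To check the identity, let $x\sim\cN(0,\Sigma)$ and $\ip{u_h}x=\sqrt{s_h}\,z$. Then $\Sigma^{-1}x-u_hz/\sqrt{s_h}$ is centred and independent of $z$, with covariance $\Sigma^{-1}-u_hu_h^\top/s_h$.

We choose $\Sigma$ so that $s_h\to s$ for all $h\in K$. Let $\psi(t)=\min\{4|t|,1/|t|\}$, which is Lipschitz, takes values in $[0,2]$ and vanishes at $0$. Symmetrize $\hat\Pi$ and set
\[
\Sigma=I-(1-s)\,\psi(P\hat\Pi P).
\]
This matrix always meets the two conditions above. Put $G=P\Pi$. Under \eqref{eq:subspace} we have $\Pi/2\preceq G^\top G\preceq\Pi$, and so
\[
\Pi\,\psi(P\Pi P)\,\Pi=G^\top\psi(GG^\top)G=\psi(G^\top G)\,G^\top G=\Pi .
\]
By Lemma~\ref{lem:track} and (F4), $s_h\to s$ in probability for each $h\in K$. The bounded matrix
\[
A=\Pi\,q(M_\Sigma)=\sum_{h\in K}q(\mu_h(s_h))\,u_hu_h^\top
\]
therefore satisfies $\E\|A-u_ku_k^\top\|_\F^2\to0$. Conditionally on $P$ and $\Sigma$, further fresh batches give an $\hat A$ that tracks $A$. Then $P\hat AP$ estimates $Pu_ku_k^\top P$ with vanishing mean-squared error.
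\end{proof}

\subsection{Summing over the hierarchy}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Thresholds.} Let $q_k=1-\mmse_k=\E\|S_k\|_\F^2$, the mean squared overlap of a posterior sample. As $S_k\succeq0$ has trace one, $\|S_k\|_\F^2\le\|S_k\|_\op\le\|S_k\|_\F$. Hence $\E\ip{\hat u_k}{u_k}^2=\E\|S_k\|_\op$ lies between $q_k$ and $\sqrt{q_k}$. Parts (a) and (c) give $c_0\le a_k^2\,\alpha_k^{\rm Bayes}\le C_0$, and $a_k^{-2}\asymp k^{2\gamma}m^{(1-2\gamma)_+}$.

\emph{Rates.} Part (b) gives the lower bound in \eqref{eq:sum}. Part (d) and $\mmse_k\le1$ give the upper bound. If $\gamma>1/2$, split the sum at $k_\alpha=\min\{m,\lfloor\alpha^{1/(2\gamma)}\rfloor\}$. The first $k_\alpha$ terms contribute $\Theta(k_\alpha/\alpha)$. The others, if there are any, contribute $O(k_\alpha^{1-2\gamma})=O(k_\alpha/\alpha)$. If $\gamma<1/2$, then $a_k^2\gtrsim1/m$ and $\sum_ka_k^2=1$, so the sum is $\Theta(\min\{1,m/\alpha\})$. These constants are uniform in $\alpha$ and $m$, which proves \eqref{eq:rates}. The upper bound in line 3 is just $\MMSE\le1$.

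\emph{Lower bounds without regularity.} Let $\alpha\le c\,m^{\max(1,2\gamma)}$ with $c$ small. By part (a), $\MMSE$ is at least the sum of $a_k^2$ over the $k$ with $\alpha a_k^2\le c_0$. For $\gamma>1/2$, these include all $k$ between $L\alpha^{1/(2\gamma)}$ and $2L\alpha^{1/(2\gamma)}\le m$, for a large constant $L$. They contribute $\Theta(\alpha^{-1+1/(2\gamma)})$. For $\gamma<1/2$, they include all $k\ge m/2$, which contribute $\Theta(1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\paragraph{Duplicated features.}
If $a_kg_k-a_hg_h$ is constant, exchanging $u_k$ and $u_h$ changes neither the prior nor the likelihood. So $S_k=S_h$ and $\mmse_k=\mmse_h$. For any matrix $S$,
\[
\|S-u_ku_k^\top\|_\F^2+\|S-u_hu_h^\top\|_\F^2\ge\tfrac12\|u_ku_k^\top-u_hu_h^\top\|_\F^2=1,
\]
which proves (i).

\paragraph{A discontinuous link.}
Let $g(t)=\mathbf 1\{|t|>1\}$, for which $\hat g_2>0$. Constants may now depend on $m$, the weights and $\Delta$. For an orthonormal frame $V$ put
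\[
\tau(V)^2=\sum_k(1-\ip{u_k}{v_k}^2),\qquad \mathcal R(V)=\E_x(f_U(x)-f_V(x))^2 .
\]
We first show that $\mathcal R\asymp\tau$, in contrast with the order $\tau^2$ for a smooth link.

Let $z'=\rho z+\sigma w$, where $\rho\in[0,1]$, $\sigma=\sqrt{1-\rho^2}$ and $w$ is an independent standard Gaussian. The event $g(z)\ne g(z')$ contains $\{1<z<1+\sigma/2,\ -1<w<-1/2\}$. It is contained in $\{||z|-1|\le\sigma(|z|+|w|)\}$. So it has probability $\Theta(\sigma)$.

Now expand the square of $\sum_ka_k(g(\ip{u_k}x)-g(\ip{v_k}x))$. The diagonal terms have total mean $\Theta(\tau)$. The cross terms have mean $O(\tau^2)$, by (F1), evenness, and $\ip{u_k}{v_h}^2\le\tau^2$ for $h\ne k$. Next, let $A_U=\sum_ka_ku_ku_k^\top$, and keep only the Hermite component of degree two. Since each $a_k$ is a simple eigenvalue of $A_U$,
\[
\mathcal R\ge\hat g_2^2\,\|A_U-A_V\|_\F^2\ge\hat g_2^2\sum_k\|(A_U-a_kI)v_k\|^2\ge c\tau^2 .
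\]
Thus $\tau\le C(\mathcal R+\tau^2)\le C'\mathcal R$. Also $\mathcal R\le C\tau$, because $\tau\le\sqrt m$.

Let $\mathcal V$ be a $(1/\alpha)$-net of the orthonormal frames in Frobenius norm, with $|\mathcal V|\le(1+2\alpha\sqrt m)^{md}$. Let $\hat V$ be the least-squares estimator over $\mathcal V$. It minimizes the empirical mean $\bar X_V$ of $X_V=(y-f_V(x))^2-(y-f_U(x))^2$. Integrating over $\xi$ and using that $f_U-f_V$ is bounded,
\[
\E e^{-X_V/(4\Delta)}=\E e^{-(f_U(x)-f_V(x))^2/(8\Delta)}\le e^{-c\mathcal R(V)} .
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
c\,\mathcal R(V)\le\frac{\bar X_V}{4\Delta}+\frac{\log(n|\mathcal V|)}n\qquad\text{for all }V\in\mathcal V .
\]
Let $V_0\in\mathcal V$ be closest to $U$, so that $\tau(V_0)\le1/\alpha$. By Chebyshev's inequality,
\[
\bar X_{\hat V}\le\bar X_{V_0}=\mathcal R(V_0)+o_\PP(1)\le C/\alpha+o_\PP(1).
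\]
Hence $\tau(\hat V)\le C\log\alpha/\alpha$ with probability tending to one. Since $\tau$ is bounded and $\MMSE\le2\,\E\tau(\hat V)^2$, this proves (ii). \qed

\section{Useful standard results}\label{app:facts}

\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=3pt]
\item If $z,z'$ are jointly standard Gaussian with correlation $\rho$, and $\E\phi(z)^2<\infty$, then $\E[\phi(z)\phi(z')]=\sum_j\hat\phi_j^2\rho^j$. Moreover $\|h_j(z)\|_4\le3^{j/2}$. See \citet[Chapters 9 and 11]{ODonnell}.

\item The inner product of a fixed unit vector with a uniform unit vector in $\R^p$ has density $\nu(r)=c_p(1-r^2)^{(p-3)/2}$ on $[-1,1]$, where $c_p=\Theta(\sqrt p)$.

\item Let $(t_i,x_i)_{i\le N}$ be i.i.d. pairs with $|t_i|\le1$ and $x_i\sim\cN(0,I_d)$, and let $N\ge d$. Then $T=\frac1N\sum_it_i(x_ix_i^\top-I)$ satisfies $\|T-\E T\|_\op\le C\sqrt{d/N}$ with probability at least $1-2e^{-d}$, for an absolute constant $C$. Indeed, for a unit vector $v$ and $L\ge1$, Bernstein's inequality for sub-exponential variables gives $\PP(|v^\top(T-\E T)v|>L\sqrt{d/N})\le2e^{-cLd}$. The operator norm is at most twice the maximum over a $1/4$-net of at most $9^d$ points. See \citet[Sections 2.8 and 4.4]{Vershynin}.

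\item If $\psi:\R\to\R$ is $L$-Lipschitz and $A,A'$ are symmetric, then $\|\psi(A)-\psi(A')\|_\F\le L\|A-A'\|_\F$. Indeed, for eigenpairs $(\theta,v)$ of $A$ and $(\theta',v')$ of $A'$, we have $\ip v{(\psi(A)-\psi(A'))v'}=(\psi(\theta)-\psi(\theta'))\ip v{v'}$. Square and sum over orthonormal eigenbases.
\end{enumerate}

\end{document}
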